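# Short Proofs for Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

People who supply training data often care about the resulting predictions, and may distort their data accordingly. Research on this problem differs in what the agents can distort and in how the learner may respond. In some models the agents alter their features [7]. In others they are paid for effort or for lost privacy [2, 5]. A third group of papers keeps the features public and forbids payments, and either analyzes equilibria [8] or seeks *strategyproof* mechanisms, under which misreporting a label never helps [6, 12].

This paper concerns the results of Chen, Podimata, and Shah [4] in the last setting. Their central result (Theorem 2) repairs a claim of Perote and Perote-Peña [12] by giving three conditions under which Clockwise Repeated Median (CRM) mechanisms are strategyproof. The proof announced in [4] relies on a characterization of all strategyproof mechanisms. The proof published by Chen, Podimata, Procaccia, and Shah [3], which is the simplest we know of, has three layers. CRM mechanisms are identified with generalized versions of resistant lines [10]. These are treated as special resistant hyperplanes. The latter are analyzed through a connection to a discrete ham sandwich theorem [13].

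**Our contributions.** We prove the CRM theorem from its definition in three short steps, using no outside result. One sign identity converts angles into residuals, and it serves all three conditions and all conventions for even medians. The proof needs no characterization theorem, no continuity argument, and no existence or uniqueness theorem for resistant lines. It also gives group strategyproofness.

Two ingredients come from earlier work. That the CRM line makes two order statistics of the residuals vanish is due to [12] for separable sets and to [3, Lemma 4] under all three conditions. Our last step is the planar form of the comparison of two hyperplanes in [3]. We prove both, and our contribution is the direct route through them.

We also simplify the other strategyproofness theorem of [4], on weighted and regularized $L_1$ risk minimization (Theorem 1). Its published proof [3] adapts that of Dekel, Fischer, and Procaccia [6], and recent work still relies on it [9]. Like [6], we move along the segment between two minimizers. By moving both endpoints at once, as in the usual monotonicity arguments of convex analysis, we reduce the proof to one inequality.

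For completeness, we prove the two characterization results of [4] as well. The theorems are numbered as in [4], and the four proofs are independent.

## 2 Model

Each agent $i\in N=[n]$ has a public vector $x_i\in\mathbb R^d$ and a private label $y_i\in\mathbb R$. A mechanism $M$ maps a profile of reported labels to an affine function $f$, and the outcome of agent $i$ is $f(x_i)$. Preferences are *single peaked*: if $y_i<a\le b$ or $y_i>a\ge b$, then $y_i\succ_i a\succcurlyeq_i b$. They are *strictly* single peaked if, in addition, $a\succ_i b$ whenever such $a,b$ are distinct.

A mechanism is *strategyproof* if the truth is an optimal report for every agent, for all single peaked preferences and all reports of the others. It is *group strategyproof* if, under strictly single peaked preferences, no coalition can misreport so that some member gains and none loses.

We use a form of the criterion in [6].

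**Definition 1** (Witness)**.** Let profiles $y,y'$ have outputs $f,f'$. Agent $a$ is a *witness* for $(y,y')$ if $y'_a\ne y_a$ and
$$y_a\le f(x_a)<f'(x_a)\qquad\text{or}\qquad y_a\ge f(x_a)>f'(x_a).$$

Suppose a coalition that is truthful in $y$ deviates to $y'$. A witness belongs to the coalition and does not gain. Under strictly single peaked preferences she loses. Hence, *if every pair of profiles with different outputs has a witness, the mechanism is strategyproof and group strategyproof.*

## 3 Strategyproof Linear Regression

**$L_1$-ERM:** Let $\mathcal F$ be a convex set of real functions on $\mathbb R^d$, not necessarily affine. Fix weights $w_i\ge0$,¹ a convex function $h:\mathcal F\to\mathbb R$, and a strictly convex function $\nu:\mathcal F\to\mathbb R$. The mechanism minimizes the risk
$$r_y(f)=\sum_{i\in N}w_i\,|y_i-f(x_i)|+h(f)$$
over $\mathcal F$, and breaks ties by minimizing $\nu$. The definition presupposes that these minima are attained. The mechanism of [4] is the case $f(x)=\beta^Tx$ and $\nu(f)=\|\beta\|_2^2$.

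**Theorem 1.** *This mechanism is strategyproof and group strategyproof.*

*Proof.* Suppose $y,y'$ have outputs $f\ne f'$ and no witness. Put $\delta=f'-f$, $g=f+\varepsilon\delta$, and $g'=f'-\varepsilon\delta$, where $\varepsilon\in(0,1)$. Every convex $\phi$ on $\mathcal F$ satisfies $\phi(g)+\phi(g')\le\phi(f)+\phi(f')$, and the inequality is strict for $\phi=\nu$. We claim that, for small $\varepsilon$ and every $i$,
$$|y_i-g(x_i)|+|y'_i-g'(x_i)|\le|y_i-f(x_i)|+|y'_i-f'(x_i)|.$$
If $y_i=y_i'$, this is convexity, and if $\delta(x_i)=0$, it is an equality. Otherwise, since $i$ is not a witness, $y_i-f(x_i)$ is nonzero and has the sign of $\delta(x_i)$. The first term then falls by exactly $\varepsilon|\delta(x_i)|$, and the second rises by at most that much.

Summing with weights $w_i$ and adding the inequality for $h$ gives
$$r_y(g)+r_{y'}(g')\le r_y(f)+r_{y'}(f').$$
So $g$ also minimizes $r_y$, and $g'$ also minimizes $r_{y'}$. The tie-breaking rule now gives $\nu(g)+\nu(g')\ge\nu(f)+\nu(f')$, a contradiction. ∎

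¹ The statement in [4] has $w_i\in\mathbb R$, but nonnegativity is needed. With $n=d=1$, $x_1=1$, $w_1=-1$, and $h=\beta^2$, the reports $\pm\frac12$ give the outcomes $\mp\frac12$.

**Clockwise Repeated Median (CRM):** Let $d=1$ and fix $S,S'\subseteq N$. For $i\in S$ and $j\in S'\setminus\{i\}$, the mechanism requires $x_i\ne x_j$ and uses the angle
$$\theta_{ij}=\pi+\frac\pi2\operatorname{sgn}(x_j-x_i)+\arctan\frac{y_j-y_i}{x_j-x_i}.$$
It computes
$$\theta_i=\operatorname*{med}_{j\in S'\setminus\{i\}}\theta_{ij},\qquad \theta^*=\operatorname*{med}_{i\in S}\theta_i.$$
As in [4], it returns the line through the points of any pair $i^*,j^*$ with $\theta_{i^*j^*}=\theta_{i^*}=\theta^*$.

The median of an even list is its lower or upper middle entry. One convention is fixed for the inner medians and one, independently, for the outer median. If $S'=\{j\}$, then $j$ has no angles of her own and is left out of $S$. All the lists are assumed nonempty.

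**Theorem 2.** *The $(S,S')$-CRM mechanism is strategyproof and group strategyproof under each of the following conditions: i) $S=S'$; ii) $|S|=1$ or $|S'|=1$; iii) one of $S,S'$ lies strictly to the left of the other.*

*Proof.* Under each condition, $|S'\setminus\{i\}|$ is the same for all $i\in S$. So there are constants $m$ and $k$ such that $\theta_i$ is the $m$-th largest of the $\theta_{ij}$, and $\theta^*$ is the $k$-th largest of the $\theta_i$.

*Step 1: The direction is public.* We have $\theta_{ij}>\pi$ if $x_j>x_i$, and $\theta_{ij}<\pi$ otherwise. Define
$$R_i=\{j\in S':x_j>x_i\},\qquad L=\{i\in S:|R_i|\ge m\}.$$
Whatever the reports, $\theta_i>\pi$ exactly when $i\in L$, and $\theta^*>\pi$ exactly when $|L|\ge k$. The reflection $x\mapsto-x$ replaces each angle $\theta$ by $2\pi-\theta$, so it merely exchanges lower and upper medians. We may therefore assume that $\theta^*>\pi$ at every profile.

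Then $i^*\in L$, and $\theta^*$ is the $k$-th largest of $(\theta_i)_{i\in L}$. For $i\in L$, the angle $\theta_i$ is the $m$-th largest of $(\theta_{ij})_{j\in R_i}$. Let $R$ be the smallest of the nested sets $R_i$, $i\in L$. It lies strictly to the right of $L$.

*Step 2: From angles to residuals.* Fix a profile $y$ with output $f$, and let $u_i=y_i-f(x_i)$. For $i\in L$ and $j\in R_i$, the slope from $i$ to $j$ exceeds the slope of $f$ by $(u_j-u_i)/(x_j-x_i)$. So $\theta_{ij}-\theta^*$ has the sign of $u_j-u_i$. Since $\operatorname{sgn}$ is nondecreasing, it commutes with taking the $m$-th largest entry of a list. Hence
$$\operatorname{sgn}(\theta_i-\theta^*)=\operatorname{sgn}(v_i-u_i)\qquad\text{for all }i\in L,\tag{1}$$
where $v_i$ is the $m$-th largest residual in $R_i$.

We claim that every $v_i$ equals $v$, the $m$-th largest residual in $R$. Under ii) or iii) this is immediate, because either $|L|=1$ or $R_i=S'$ for all $i\in L$.

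Under i), $R$ consists of the $m$ rightmost agents of $S$, and $L=S\setminus R$. Median ranks satisfy $k\ge|S|/2$ and $m\ge(|S|-1)/2$, so the integer $k+m$ is at least $|S|$. Thus $k=|L|$, and (1) gives $v_i\ge u_i$ for all $i\in L$. Among the agents of $L$ with the largest residual, let $a$ be the rightmost. As $v_a\ge u_a$, at least $m$ agents of $R_a$ have residual at least $u_a$. None of them is in $L$, so they make up all of $R$. Hence $R$ carries the $m$ largest residuals in $S$, and the claim follows from $R\subseteq R_i\subseteq S$.

Now take $i=i^*$ in (1). Since $u_{i^*}=0$, we get $v=0$. Then (1) says that $\theta_i-\theta^*$ has the sign of $-u_i$ throughout $L$. Therefore
$$\text{the $k$-th smallest residual in $L$ and the $m$-th largest residual in $R$ are both }0.\tag{2}$$

*Step 3: Finding a witness.* Let $y,y'$ have outputs $f\ne f'$. Two distinct lines meet at most once, so $f'-f$ has a constant nonzero sign on one of $L$ and $R$. Call that set $T$. By (2), there is a $p$ such that the $p$-th smallest residual in $T$ is zero at both profiles.

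Suppose $f'>f$ on $T$. At least $p$ agents of $T$ have $y_a\le f(x_a)$, and fewer than $p$ have $y'_a<f'(x_a)$. So some $a\in T$ satisfies
$$y_a\le f(x_a)<f'(x_a)\le y'_a.$$
If $f'<f$ on $T$, exchanging the two profiles gives $y'_a\le f'(x_a)<f(x_a)\le y_a$ for some $a$. In both cases $a$ is a witness. ∎

Step 3 with $y'=y$ also shows that the output does not depend on how ties for $i^*$ and $j^*$ are broken.

**Impartial mechanisms.** A mechanism is *impartial* if no agent's report affects her own outcome.

**Theorem 3.** *For any functions $g_j:\mathbb R\to\mathbb R^d$ and any $c\in\mathbb R$, the formula*
$$M(y)(x)=c+\sum_{j\in N}\langle g_j(y_j),\,x-x_j\rangle$$
*defines an impartial mechanism. If $d=1$ and the $x_i$ are distinct,² every impartial mechanism has this form.*

*Proof.* The formula is affine in $x$, and the only term involving $y_i$ vanishes at $x_i$.

Conversely, let $M$ be impartial. The affine function $D_i(y)=M(y)-M(0,y_{-i})$ always vanishes at $x_i$. For $j\ne i$, changing $y_j$ also leaves its value at $x_j$ fixed, and so leaves the whole function fixed. Thus $D_i(y)(x)=g_i(y_i)(x-x_i)$ for some $g_i$. Setting the reports to zero one at a time gives
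$$M(y)(x)=M(0)(x)+\sum_{i\in N} g_i(y_i)(x-x_i).$$
Finally, write $M(0)(x)=c+b(x-x_1)$ and add $b$ to $g_1$. ∎

² Distinctness is not stated in [4], but cannot be dropped. If $x_1=x_2\ne x_3$, then $M(y)(x)=y_1y_2(x-x_1)$ is impartial, and the outcome of agent 3 is not additive in the reports.

**Characterizations of strategyproof mechanisms.** Fix an agent $i$ and the other reports $y_{-i}$, and let $\varphi(t)=M(t,y_{-i})(x_i)$. The reasoning behind the first condition below is classical for single peaked preferences [11, 1].

**Theorem 4.** *Each of the following conditions, imposed for all $i$ and $y_{-i}$, is equivalent to strategyproofness.*

1. *There are $\ell,h\in[-\infty,\infty]$ such that $\varphi(t)=\operatorname{med}(t,\ell,h)$ for all $t$.*
2. *The function $\varphi$ is continuous, and is constant near each $t$ with $\varphi(t)\ne t$.*

*Proof.* Strategyproofness is equivalent to requiring, for all $t$, that
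$$\varphi(t)>t\ \Rightarrow\ \varphi(t)=\inf\varphi,\qquad \varphi(t)<t\ \Rightarrow\ \varphi(t)=\sup\varphi.\tag{3}$$
Indeed, under (3) an agent who misses her peak can only move her outcome further away on the same side. Conversely, if $\varphi(t)>t$ and $\varphi(t')<\varphi(t)$, then an agent with peak $t$ and cost $\max\{z-t,\varepsilon(t-z)\}$ for outcome $z$ gains by reporting $t'$ when $\varepsilon>0$ is small. The other implication in (3) is symmetric.

Clearly (3) gives condition 1 with $\ell=\inf\varphi$ and $h=\sup\varphi$, and condition 1 gives condition 2.

Assume condition 2, and let $\varphi(t)=c>t$. The set $\{s<c:\varphi(s)=c\}$ is nonempty, open, and closed in $(-\infty,c)$, so $\varphi\equiv c$ on that interval. If $\varphi(t')=c'<c$ for some $t'$, then $t'\ge c>c'$, and the symmetric argument gives $\varphi\equiv c'$ on $(c',\infty)$. The two intervals overlap, a contradiction. This proves the first half of (3), and the second is symmetric. ∎

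## 4 Future Work

The proof of Theorem 2 uses its hypotheses only to obtain a common rank $m$ and to show that $v_i=v$. It would be interesting to learn whether identity (1) leads to an exact description of the pairs $(S,S')$ for which CRM is strategyproof. Of the broader questions raised in [4], the best worst-case squared error guarantee has recently been determined by Huang et al. [9]. To our knowledge, a constructive description of all strategyproof mechanisms remains open.
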